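# Continuity of Magnitude and Weighting in the Plane, and Invariants of Noisy Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magnitude measures the effective size of a metric space, and weighting distributes that size over the space. Both are computed from samples in practice, so their continuity in Hausdorff distance is a basic question. Continuity is known to fail in $\mathbb R^3$. This article proves that it holds on all compact subsets of the Euclidean plane, with a universal modulus: if two planar sets are at Hausdorff distance $\delta$, the ratio of their magnitudes is $1+O(1/\log(1/\delta))$. The rate is optimal already at a circle. The proof combines a weighted identity for the biharmonic operator with Jones's traveling salesman theorem. In contrast, magnitude is discontinuous at every closed submanifold of dimension at least two, at all scales outside a discrete set. As an application, planar weighting integrals of every continuous periodic signal are stable under noise, while those of quasi-periodic signals in higher embedding dimensions need not be.

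## 1. Introduction

Magnitude, introduced by Leinster [Le], assigns to a compact set $A\subset\mathbb R^d$ a number $\mathsf{Mag}(A)$ that counts its points up to similarity. It is the total mass of the weighting $\mathsf{wg}(A)$, a signed distribution on $A$ whose potential for the kernel $e^{-|x-y|}$ equals $1$ on $A$ [Me2].

Do nearby sets have nearby magnitudes? The question appears among the open problems of [LM]. Magnitude is lower semicontinuous [Me1], and it is continuous at convex bodies [LM]. Continuity has recently been proved at finite subsets of $\ell_1^N$ [KL], and on finite subsets of finite-dimensional positive definite normed spaces [Pe, Theorem 5.1]. On abstract finite metric spaces it fails everywhere [KRY], although an approximate version holds [Yo]. Gimperlein, Goffeng and Louca [GGL, Example 2.3] gave thin spherical shells as a counterexample in $\mathbb R^3$. For thin planar annuli they found a jump in a coefficient of the large-scale expansion. To our knowledge, the continuity of magnitude itself on planar compact sets has remained undecided.

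Meanwhile, So [So] proved that weighting is continuous wherever magnitude is. He proposed integrals against the weighting of a time-delay embedding as invariants of periodic signals. His stability theorem for these integrals requires error-free samples, although they behaved well in his experiments with noise.

This article contributes the following.

- **Continuity in the plane** (Theorem 8). There is an absolute constant $C$ such that all nonempty compact $A,B\subset\mathbb R^2$ with $d_H(A,B)\le\delta\le1/4$ satisfy
$$|\log\mathsf{Mag}(A)-\log\mathsf{Mag}(B)|\le\frac{C}{\log(1/\delta)}.$$
No condition on regularity, dimension, diameter or cardinality is imposed. Corresponding bounds hold for weighting.
- **Optimality** (Proposition 11). The rate cannot be improved. Moreover, every closed submanifold of dimension at least two is a point of discontinuity, outside a discrete set of scales. Thus magnitude is continuous on the compact subsets of $\mathbb R^d$ exactly when $d\le2$.
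- **Noisy time series** (Section 5). Planar weighting integrals are stable for every continuous periodic signal. For quasi-periodic signals in higher dimensions, a bias can persist as the noise tends to zero.

To bound the magnitude of a neighborhood of $A$, one must flatten the potential of $A$ near $A$. The classical logarithmic cutoff (see [AH]) does this cheaply near a curve of finite length, but a general planar set is much larger than such a curve. The main idea here is that *the points of $A$ at which the potential is steep always lie on short curves*. An identity of Mayboroda and Maz'ya [MM] shows that a point which is steep at one scale is steep at all larger scales. At those scales $A$ stays close to a line, and Jones's theorem [Jo] turns this into a length bound.

Section 2 reviews the background. Section 3 proves the main theorem, and Section 4 treats submanifolds. Section 5 gives the application, with proofs in Appendix A. Table 1 lists the main symbols.

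| symbol | name | reference |
|---|---|---|
| $\mathsf{Mag}$, $\mathsf{wg}$, $\mathcal W_A$ | magnitude, weighting, weighting space | Definition 1 |
| $A^\delta$, $d_H$ | closed $\delta$-neighborhood, Hausdorff distance | Section 2 |
| $I_A\varphi$ | minimal interpolant | Section 2.2 |
| $\beta_Y(Q)$ | deviation from a line | Section 2.3 |
| $S(a,r)$ | slope at scale $r$ | equation (7) |

*Table 1. Main symbols.*

## 2. Background on magnitude theory

All compact sets are nonempty. We write $d_H$ for Hausdorff distance and $A^\delta$ for the closed $\delta$-neighborhood of $A\subset\mathbb R^d$ in $\mathbb R^d$. In Sections 2 and 3, the symbol $\lesssim$ hides only absolute constants.

### 2.1. General case

**Definition 1.** For $A\subset\mathbb R^d$, the **weighting space** $\mathcal W_A$ is the completion of the finitely supported signed measures on $A$ in the norm
$$\|\mu\|_{\mathcal W}^2=\iint e^{-|x-y|}\,d\mu(x)\,d\mu(y).$$
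The potential $Z\mu(x)=\int e^{-|x-y|}d\mu(y)$ extends to $\mathcal W_A$ by continuity. For compact $A$, the **weighting** $\mathsf{wg}(A)$ is the unique element of $\mathcal W_A$ whose potential is $1$ on $A$. The **magnitude** is $\mathsf{Mag}(A)=\|\mathsf{wg}(A)\|_{\mathcal W}^2$.

We use the following facts from [Me1, Me2]. The weighting exists. The space $\mathcal W_{\mathbb R^d}$ is the Sobolev space $H^{-(d+1)/2}(\mathbb R^d)$, and $\mathcal W_A$ contains all finite signed measures on $A$. Magnitude is lower semicontinuous, it is the supremum of the magnitudes of finite subsets, and
$$\mathsf{Mag}(A)=\sup_\mu\big(2\mu(A)-\|\mu\|_{\mathcal W}^2\big),\tag{1}$$
where $\mu$ ranges over the finite signed measures on $A$. As observed in [So], for compact $A\subset B$,
$$\|\mathsf{wg}(B)-\mathsf{wg}(A)\|_{\mathcal W}^2=\mathsf{Mag}(B)-\mathsf{Mag}(A).\tag{2}$$

### 2.2. Planar case

We regard $\mathbb R^2$ as the plane $\{x_3=0\}$ in $\mathbb R^3$, where magnitude is governed by a differential operator [Me2, BC]. Put $\Lambda=1-\Delta$, and give $\mathcal H=H^2(\mathbb R^3)$ the inner product
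$$\langle g_1,g_2\rangle_{\mathcal H}=\frac1{8\pi}\int_{\mathbb R^3}\Lambda g_1\,\Lambda g_2 .$$
Since $\Lambda^2e^{-|x|}=8\pi\delta_0$, the reproducing kernel of $\mathcal H$ is $e^{-|x-y|}$. Hence $Z$ maps $\mathcal W_A$ isometrically onto the orthogonal complement of the functions vanishing on $A$. Let $P_A$ be the orthogonal projection onto $Z\mathcal W_A$.

For compact $A\subset\mathbb R^2$ and smooth $\varphi$, set $I_A\varphi=P_Ag$, where $g\in\mathcal H$ is any function equal to $\varphi$ on $A$. This is the interpolant of least norm. We have
$$Z\mathsf{wg}(A)=I_A1,\qquad \langle\mathsf{wg}(A),\varphi\rangle=\langle I_A1,I_A\varphi\rangle_{\mathcal H}.$$
If $A\subset B$, then $I_A\varphi=P_AI_B\varphi$, and therefore
$$\langle\mathsf{wg}(B)-\mathsf{wg}(A),\varphi\rangle=\langle I_B1-I_A1,\ I_B\varphi-I_A\varphi\rangle_{\mathcal H}.\tag{3}$$

### 2.3. The traveling salesman theorem

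Let $Q$ be a half-open dyadic square of side $\ell(Q)$, and let $3Q$ be its concentric triple. For $Y\subset\mathbb R^2$ put
$$\beta_Y(Q)=\ell(Q)^{-1}\inf_{\text{lines }l}\ \sup_{y\in Y\cap3Q}\operatorname{dist}(y,l),$$
with value $0$ if $Y\cap3Q$ is empty. Note that $\beta_Y(Q)\le3$.

**Proposition 2** (Jones [Jo]). *Every bounded $Y\subset\mathbb R^2$ lies in a connected set of length $\lesssim\operatorname{diam}Y+\sum_Q\beta_Y(Q)^2\ell(Q)$.*

Suppose that $Y$ lies in a unit square and is $r$-separated, with $r\le1$. Squares of side greater than $1$ contribute $O(1)$ to the sum, and squares of side less than $r/5$ contribute nothing. A connected set containing $Y$ has length at least $r(\#Y-1)/2$. Hence
$$r\,\#Y\lesssim1+\sum_{r/5\le\ell(Q)\le1}\beta_Y(Q)^2\ell(Q).\tag{4}$$

## 3. Continuity of magnitude and weighting in the plane

Until Theorem 8, $A\subset\mathbb R^2$ is **finite**. Balls and integrals are taken in $\mathbb R^3$ unless indicated otherwise. Fix a smooth function $\varphi$ on $\mathbb R^2$ whose derivatives of orders $0$ to $4$ are bounded by $1$. Extend it to be independent of $x_3$, and put
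$$u=\varphi-I_A\varphi,\qquad b=\Lambda^2\varphi .$$
Then $|b|\lesssim1$, and $I_A\varphi=\sum_{a\in A}c_ae^{-|x-a|}$ for some real numbers $c_a$. The function $u$ vanishes on $A$, is even in $x_3$, and belongs to $H^2_{\rm loc}$.

Since $\Lambda^2u=b-8\pi\sum c_a\delta_a$ and $u(a)=0$, the coefficients $c_a$ disappear when we test against a multiple of $u$:
$$\int\Lambda u\,\Lambda(\psi u)=\int b\,\psi u\qquad(\psi\in C_c^\infty(\mathbb R^3)).\tag{5}$$
For $\Phi\in C_c^\infty(\mathbb R^3)$, write $\eta=2\nabla\Phi\cdot\nabla u+u\Delta\Phi$. The product rule gives
$$\Lambda(\Phi u)=\Phi\Lambda u-\eta,\qquad\Lambda(\Phi^2u)=\Phi^2\Lambda u-2\Phi\eta-2|\nabla\Phi|^2u.$$
Thus (5) with $\psi=\Phi^2$ becomes
$$\int|\Lambda(\Phi u)|^2=\int\big(\Phi^2bu+\eta^2+2|\nabla\Phi|^2u\,\Lambda u\big).\tag{6}$$

Define the **slope** of $u$ at $a\in A$ and scale $r$ by
$$S(a,r)=\Big(r^{-5}\int_{B(a,r)}u^2\Big)^{1/2}+r^3.\tag{7}$$

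### 3.1. Slopes at a single point

We begin with a Caccioppoli inequality.

**Lemma 3.** *For $a\in A$, $0<r\le20$ and $j=0,1,2$,*
$$\int_{B(a,r/2)}|\nabla^ju|^2\lesssim r^{5-2j}S(a,r)^2.$$

*Proof.* Take a smooth cutoff $0\le\zeta\le1$ supported in $B(a,r)$ and equal to $1$ on $B(a,r/2)$, with $|\nabla^j\zeta|\lesssim r^{-j}$. Put
$$\Phi=\zeta^2,\qquad X=\|\Lambda(\Phi u)\|_2,\qquad V=r^{1/2}S(a,r).$$
Then $\|u\|_{L^2(B(a,r))}\le r^2V$ and $V\ge r^{7/2}$. By Plancherel's theorem, $\|\nabla^2(\Phi u)\|_2=\|\Delta(\Phi u)\|_2\le X$. Integration by parts gives
$$\int\zeta^2|\nabla u|^2=-\int u\,\Delta(\Phi u)+\frac12\int u^2\Delta\Phi\lesssim r^2(XV+V^2).$$
Consequently $\|\eta\|_2^2\lesssim XV+V^2$.

The first term on the right of (6) is $\lesssim r^{7/2}V\le V^2$. For the last term, note that
$$|\nabla\Phi|^2u\,\Lambda u=4|\nabla\zeta|^2u\,\big(\Lambda(\Phi u)+\eta\big),$$
so its integral is $\lesssim V(X+\|\eta\|_2)$. Altogether $X^2\lesssim XV+V^2$. Hence $X\lesssim V$, and the three estimates follow. ∎

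The next lemma says that zooming in cannot increase the slope by more than a constant factor, whatever the arrangement of the other points. Identity (9) below is due to Mayboroda and Maz'ya, who used it to bound gradients of biharmonic functions in arbitrary domains [MM]. We adapt their argument to $\Lambda^2$, using a slowly varying weight.

**Lemma 4.** *For $a\in A$ and $0<r\le R\le20$, we have $S(a,r)\lesssim S(a,R)$.*

*Proof.* The case $r>R/4$ is immediate, so assume $r\le R/4$. Translate so that $a=0$. Take a smooth cutoff $0\le\zeta\le1$ supported in $B(0,R/2)$ and equal to $1$ on $B(0,R/4)$, with $|\nabla^j\zeta|\lesssim R^{-j}$. Write $x=e^{-t}\theta$ with $\theta\in\mathbb S^2$, and set
$$U=\zeta u=|x|\,v(t,\theta),\qquad G(t)=\frac1{1+(re^t)^{1/10}},\qquad\psi=\frac G{|x|}.$$
From $G'=-G(1-G)/10$ we obtain
$$G'<0,\qquad|G^{(j)}|\le|G'|/10\quad(j=2,3,4).\tag{8}$$
Also $|\nabla^j\psi|\lesssim|x|^{-1-j}$ for $j\le2$, uniformly in $r$.

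Near the origin, $u$ is a multiple of $e^{-|x|}-1$ plus a smooth function vanishing at $0$. So $v$ and its derivatives are bounded as $t\to\infty$, while $G$ and its derivatives decay exponentially. The integrals below therefore converge, and integrations by parts leave no boundary term at the origin. For the same reason (5) holds with the multiplier $\psi\zeta^2$: cutting it off at radius $\rho$ produces an error $O(\rho^{1/10})$ as $\rho\to0$.

We estimate $J=\int\Lambda U\,\Lambda(\psi U)$ from both sides.

*Lower bound.* Expanding $\Lambda$ gives
$$J=\int\Delta U\,\Delta(\psi U)+\int\big(2\psi|\nabla U|^2+\psi U^2-U^2\Delta\psi\big).$$
The second integral is nonnegative, since $\Delta\psi=|x|^{-3}(G'+G'')\le0$. In the variables $(t,\theta)$ the first integral is
$$\iint(v_{tt}-3v_t+2v+\Delta_\theta v)\big((Gv)_{tt}-(Gv)_t+G\Delta_\theta v\big)\,dt\,d\theta .$$
For smooth $v$, this is the integral of $Gv$ against
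$$\big[\partial_t^4-2\partial_t^3-\partial_t^2+2\partial_t+2\Delta_\theta(\partial_t^2-\partial_t+1)+\Delta_\theta^2\big]v.$$
Integrating by parts, and passing to $v\in H^2_{\rm loc}$ by approximation, we get
$$\begin{aligned}\int\Delta U\,\Delta(\psi U)=\iint\Big\{&G\big[v_{tt}^2+2|\nabla_\theta v_t|^2+(\Delta_\theta v)^2-2|\nabla_\theta v|^2\big]\\&+(G-3G'-2G'')\,v_t^2-(G'+G'')\,|\nabla_\theta v|^2\\&+\big(\tfrac12G^{(4)}+G'''-\tfrac12G''-G'\big)v^2\Big\}.\end{aligned}\tag{9}$$
The first positive eigenvalue of $-\Delta_\theta$ is $2$, so the first line has nonnegative integral. With (8), this gives
$$J\ge D+\frac12\iint|G'|v^2,\qquad\text{where }D=\iint Gv_t^2.$$

*Upper bound.* The integrands of $J$ and of $\int\Lambda u\,\Lambda(\psi\zeta^2u)$ differ only where $R/4\le|x|\le R/2$. By Lemma 3, the two integrals differ by at most a constant times
$$\sum_{j=0}^2R^{2j-5}\int_{B(0,R/2)}|\nabla^ju|^2\lesssim S(0,R)^2.$$
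By (5), the second integral equals $\int b\psi\zeta^2u$. Now $v$ vanishes for $t\le t_0=\log(2/R)$, and $G\le1$ is decreasing. Therefore
$$G(t)|v(t,\theta)|\le(t-t_0)^{1/2}\Big(\int Gv_t^2\,dt\Big)^{1/2}\qquad(t\ge t_0),$$
and so
$$\Big|\int b\psi\zeta^2u\Big|\lesssim\iint G|v|e^{-3t}\lesssim R^3D^{1/2}.$$
Thus $J\lesssim S(0,R)^2+S(0,R)D^{1/2}$.

Comparing the two bounds yields $\iint|G'|v^2\lesssim S(0,R)^2$. For $t\ge t_1=\log(1/r)$ we have $|G'(t)|\ge e^{-(t-t_1)/10}/40$. Hence
$$r^{-5}\int_{B(0,r)}u^2=\iint_{t>t_1}e^{-5(t-t_1)}v^2\lesssim S(0,R)^2.$$
Since also $r^3\le R^3$, the lemma follows. ∎

### 3.2. Steep points lie on short curves

Let $\mathcal U$ be the family of unit dyadic squares that meet $A$. Choose one point of $A$ in each. The counting measure on these points has squared norm $\lesssim\#\mathcal U$. Applying (1) to a small multiple of it gives
$$\#\mathcal U\lesssim\mathsf{Mag}(A).\tag{10}$$
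The function $\varphi\,I_A1$ equals $\varphi$ on $A$, so we also have
$$\|I_A\varphi\|_{\mathcal H}^2\le\|\varphi\,I_A1\|_{\mathcal H}^2\lesssim\mathsf{Mag}(A).\tag{11}$$

Let $\mathcal D$ be the family of dyadic squares $Q$ with $\ell(Q)\le1$ and $3Q\cap A\ne\emptyset$. By (10), it contains $\lesssim\ell^{-2}\mathsf{Mag}(A)$ squares of side $\ell$. For $Q\in\mathcal D$, let $B_Q\subset\mathbb R^3$ be the concentric ball of radius $25\ell(Q)$, and put
$$\gamma(Q)=\ell(Q)^{-1}\sup_{B_Q}|u|.$$
The following lemma uses a square-sum estimate for affine approximation in the style of Dorronsoro [Do].

**Lemma 5.** $\displaystyle\sum_{Q\in\mathcal D}\gamma(Q)^2\beta_A(Q)^2\ell(Q)\lesssim\mathsf{Mag}(A).$

*Proof.* Write $\ell=\ell(Q)$. For a continuous function $g$, let
$$\alpha_g(Q)=\ell^{-1}\min_{p\text{ affine}}\ \sup_{B_Q}|g-p|.$$
Since $u$ is even in $x_3$, a minimizer $p$ for $u$ can be chosen independent of $x_3$. On $A\cap3Q$ we have $|p|\le\alpha_u(Q)\ell$. Hence
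$$\gamma(Q)\le2\alpha_u(Q)+50|\nabla p|,\qquad\beta_A(Q)\,|\nabla p|\le\alpha_u(Q).$$
The second inequality uses the line $\{p=0\}\cap\mathbb R^2$ when $\nabla p\ne0$. Together they give $\gamma(Q)\beta_A(Q)\lesssim\alpha_u(Q)$.

Put $g=I_A\varphi$, so that $\alpha_u\le\alpha_\varphi+\alpha_g$. Taylor's formula gives $\alpha_\varphi(Q)\lesssim\ell$, and $\sum_{\mathcal D}\ell^3\lesssim\mathsf{Mag}(A)$.

To treat $g$, fix $q=7/4$. Since $q>3/2$, the Sobolev–Poincaré inequality gives
$$\alpha_g(Q)\lesssim\ell\Big(\frac1{|B_Q|}\int_{B_Q}|\nabla^2g|^q\Big)^{1/q}.$$
The boxes $Q\times(\ell/2,\ell]$ are pairwise disjoint. Each lies in its ball $B_Q$ and has volume $\ell^3/2$. With $\mathcal M$ the Hardy–Littlewood maximal operator, it follows that
$$\sum_{Q\in\mathcal D}\alpha_g(Q)^2\ell(Q)\lesssim\int\big(\mathcal M|\nabla^2g|^q\big)^{2/q}\lesssim\int|\nabla^2g|^2\lesssim\mathsf{Mag}(A).$$
The last two steps use $2/q>1$ and (11). ∎

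Let $N_r$ be the closed $r$-neighborhood of $A$ in $\mathbb R^3$. The next proposition is the key estimate. It says that $u$ is no larger on $N_r$ than a Lipschitz function vanishing on a curve of length $\mathsf{Mag}(A)$ would be on a tube around that curve.

**Proposition 6.** *For $0<r\le1$ and $j=0,1,2$,*
$$\int_{N_r}|\nabla^ju|^2\lesssim r^{4-2j}\,\mathsf{Mag}(A).$$

*Proof.* Let $Y$ be a maximal $r$-separated subset of $A$. The balls $B(a,2r)$ with $a\in Y$ cover $N_r$. By Lemma 3, it suffices to prove
$$\sum_{a\in Y}r\,S(a,4r)^2\lesssim\mathsf{Mag}(A).\tag{12}$$
For $Q_0\in\mathcal U$ and $\lambda\in2^{\mathbb Z}$, put
$$Y(Q_0,\lambda)=\{a\in Y\cap Q_0:\ \lambda\le S(a,4r)<2\lambda\}.$$
Apply (4) to each nonempty set of this form, multiply by $\lambda^2$, and sum. Since $\beta_{Y(Q_0,\lambda)}\le\beta_A$, the left side of (12) is at most a constant times
$$\sum_{\substack{Q_0,\lambda\\Y(Q_0,\lambda)\ne\emptyset}}\lambda^2\ +\sum_{\substack{Q\in\mathcal D\\\ell(Q)\ge r/5}}\beta_A(Q)^2\ell(Q)\sum_{\substack{Q_0,\lambda\\Y(Q_0,\lambda)\cap3Q\ne\emptyset}}\lambda^2.\tag{13}$$

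Consider the first sum. If $a\in Y(Q_0,\lambda)$, then Lemma 4 gives
$$\lambda^2\lesssim S(a,4)^2\lesssim1+\int_{B_{Q_0}}(I_A\varphi)^2.$$
The sum over $\lambda$ is geometric, so it obeys the same bound. The balls $B_{Q_0}$ have bounded overlap. By (10) and (11), the first sum is $\lesssim\mathsf{Mag}(A)$.

For the second sum, let $a\in Y(Q_0,\lambda)\cap3Q$ and $\ell=\ell(Q)\ge r/5$. Then $4r\le20\ell$ and $B(a,20\ell)\subset B_Q$. Lemma 4 gives
$$\lambda\lesssim S(a,20\ell)\lesssim\gamma(Q)+\ell^3.$$
Only a bounded number of unit squares meet $3Q$, and the sum over $\lambda$ is again geometric. So the innermost sum in (13) is $\lesssim\gamma(Q)^2+\ell^6$. Lemma 5 and the bound $\sum_{\mathcal D}\ell^7\lesssim\mathsf{Mag}(A)$ now give (12). ∎

### 3.3. The modulus of continuity

**Lemma 7.** *If $B\subset\mathbb R^2$ is compact and $A\subset B\subset A^\delta$ with $0<\delta\le1/2$, then*
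$$\|I_B\varphi-I_A\varphi\|_{\mathcal H}^2\lesssim\frac{\mathsf{Mag}(A)}{\log(1/\delta)}.$$

*Proof.* Let $n=\lfloor\log_2(1/\delta)\rfloor$ and $r_k=2^{-k}$. By mollifying indicator functions, choose smooth $0\le\chi_k\le1$ supported in $N_{r_k}$ and equal to $1$ near $N_{r_{k+1}}$, with $|\nabla^j\chi_k|\lesssim r_k^{-j}$ for $j\le2$. Put
$$\Phi=\frac1n\sum_{k=0}^{n-1}\chi_k.$$
Then $\Phi=1$ on $B$, so $I_A\varphi+\Phi u=\varphi$ on $B$. It follows that $I_B\varphi-I_A\varphi=P_B(\Phi u)$. We therefore need only bound the right side of (6).

The derivatives of the different $\chi_k$ are supported in the disjoint shells $N_{r_k}\setminus N_{r_{k+1}}$. On the $k$th shell,
$$\eta^2+|\nabla\Phi|^2|u\,\Lambda u|\lesssim n^{-2}\big(r_k^{-4}u^2+r_k^{-2}|\nabla u|^2+|\nabla^2u|^2\big).$$
By Proposition 6, each of the $n$ shells contributes $\lesssim n^{-2}\mathsf{Mag}(A)$.

For the remaining term, (10) gives $\|\chi_k\|_2^2\lesssim r_k\mathsf{Mag}(A)$, and Proposition 6 gives $\|\chi_ku\|_2^2\lesssim r_k^4\mathsf{Mag}(A)$. Summing geometric series,
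$$\int\Phi^2|bu|\lesssim\|\Phi\|_2\|\Phi u\|_2\lesssim n^{-2}\mathsf{Mag}(A).$$
Hence $\|\Phi u\|_{\mathcal H}^2\lesssim\mathsf{Mag}(A)/n$. ∎

We now drop the assumption that $A$ is finite.

**Theorem 8** (Continuity in the plane). *There is an absolute constant $C$ with the following property. Let $A,B\subset\mathbb R^2$ be compact, and suppose $d_H(A,B)\le\delta$ with $0<\delta\le1/4$. Then*

1. $\displaystyle|\log\mathsf{Mag}(A)-\log\mathsf{Mag}(B)|\le\frac C{\log(1/\delta)}$;
2. $\displaystyle\|\mathsf{wg}(A)-\mathsf{wg}(B)\|_{\mathcal W}^2\le\frac{C\,\mathsf{Mag}(A)}{\log(1/\delta)}$;
3. $\displaystyle|\langle\mathsf{wg}(A)-\mathsf{wg}(B),\varphi\rangle|\le\frac{C\,\|\varphi\|_{C^4(\mathbb R^2)}\,\mathsf{Mag}(A)}{\log(1/\delta)}$ *for every smooth $\varphi$.*

*Proof.* Choose a finite $F\subset A$ with $A\subset F^\delta$. Then $F\subset A\subset A\cup B\subset F^{2\delta}$, so the corresponding projections are nested. Lemma 7, applied to $F$, gives
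$$\|I_{A\cup B}\varphi-I_A\varphi\|_{\mathcal H}^2\le\|I_{A\cup B}\varphi-I_F\varphi\|_{\mathcal H}^2\lesssim\frac{\|\varphi\|_{C^4}^2\,\mathsf{Mag}(A)}{\log(1/\delta)}.\tag{14}$$
Taking $\varphi=1$ and using (2), we obtain
$$\mathsf{Mag}(B)\le\mathsf{Mag}(A\cup B)\le\Big(1+\frac C{\log(1/\delta)}\Big)\mathsf{Mag}(A).$$
By symmetry this proves item 1. It also shows $\mathsf{Mag}(B)\lesssim\mathsf{Mag}(A)$, so the right side of (14) bounds $\|I_{A\cup B}\varphi-I_B\varphi\|_{\mathcal H}^2$ as well.

Item 2 now follows from the triangle inequality. For item 3, apply (3) and the Cauchy–Schwarz inequality to the inclusions $A\subset A\cup B$ and $B\subset A\cup B$. ∎

Estimate (14) also identifies the weighting space of a planar set. The statement is a form of spectral synthesis; see [AH, Chapters 9–10] for the general theory of Hedberg and Netrusov.

**Corollary 9.** *For compact $A\subset\mathbb R^2$, the space $\mathcal W_A$ consists of all distributions in $H^{-3/2}(\mathbb R^2)$ supported in $A$.*

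*Proof.* Elements of $\mathcal W_A$ are supported in $A$. Conversely, let $w\in H^{-3/2}(\mathbb R^2)$ be supported in $A$. Mollification shows that $w\in\mathcal W_{A^\delta}$ for every $\delta>0$. By (14), $P_{A^\delta}g\to P_Ag$ as $\delta\to0$ for every $g\in C_c^\infty(\mathbb R^3)$. By density the same holds for every $g\in\mathcal H$. Taking $g=Zw$ gives $Zw=P_AZw$. ∎

## 4. Submanifolds: optimality and higher dimensions

In this section, a closed submanifold is a smooth compact submanifold of $\mathbb R^d$ without boundary, of dimension $m\ge1$. Constants may depend on it. When $w=\mathsf{wg}(A)$ is a finite signed measure, put
$$\kappa(A)=\iint|x-y|\,e^{-|x-y|}\,dw(x)\,dw(y).$$
The pseudodifferential description used in the next proof is from [GGL].

**Lemma 10.** *Let $M$ be a closed submanifold of dimension $m$. Then $\mathcal W_M=H^{-(m+1)/2}(M)$ with equivalent norms, and $\mathsf{wg}(M)$ has a smooth density on $M$. Moreover, $\kappa(tM)\ne0$ for all $t$ outside a discrete subset of $(0,\infty)$.*

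*Proof.* Let $Z_t$ be the integral operator on $M$ with kernel
$$e^{-t|x-y|}=\cosh(t|x-y|)-|x-y|\cdot\frac{\sinh(t|x-y|)}{|x-y|}.$$
The hyperbolic cosine and the fraction are smooth on $M\times M$ and entire in $t$. The fraction equals $t$ on the diagonal. So $Z_t$ is a holomorphic family of pseudodifferential operators of order $-m-1$, elliptic for $t\ne0$.

For $t>0$ the operator is symmetric, so it has index zero. Its kernel consists of smooth functions, and is trivial because $e^{-t|x|}$ has positive Fourier transform on $\mathbb R^d$. Hence $Z_t:H^s(M)\to H^{s+m+1}(M)$ is invertible for every $s$. The quadratic form of $Z_1$ is positive, and therefore coercive on $H^{-(m+1)/2}(M)$. Finitely supported measures are dense in that space, since its dual consists of continuous functions. This identifies $\mathcal W_M$.

The function $\rho_t=Z_t^{-1}1$ is smooth, and is the density of the weighting of $M$ with distances multiplied by $t$. Thus $\mathsf{Mag}(tM)=\int_M\rho_t$ is real analytic in $t$. Differentiating the inverse gives
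$$t\frac d{dt}\mathsf{Mag}(tM)=-t\int_M\rho_t\,(\partial_tZ_t)\rho_t=\kappa(tM).$$
Finally, $\mathsf{Mag}(tM)\ge\mathsf{Mag}(tF)\to\#F$ as $t\to\infty$, for every finite $F\subset M$. So $\mathsf{Mag}(tM)$ is not constant, and its derivative has isolated zeros. ∎

**Proposition 11.** *Let $M$ be a closed submanifold of dimension $m$ with $\kappa(M)\ne0$. There is $c>0$ such that, for all small $\delta>0$,*
$$\mathsf{Mag}(M^\delta)-\mathsf{Mag}(M)\ge\begin{cases}c/\log(1/\delta),&m=1,\\c,&m\ge2.\end{cases}$$

*Proof.* Let $w=\mathsf{wg}(M)$, $h=Zw$ and $\varepsilon=\delta/\max_M|x|$. Let $w_\varepsilon$ be the image of $w$ under $x\mapsto(1+\varepsilon)x$, and put $\sigma=w_\varepsilon-w$. Then $\sigma$ is supported in $M^\delta$ and has total mass zero. Apply (1) to $w+\lambda\sigma$ and optimize over $\lambda\in\mathbb R$ to get
$$\mathsf{Mag}(M^\delta)-\mathsf{Mag}(M)\ge\Big(\int h\,d\sigma\Big)^2\Big/\|\sigma\|_{\mathcal W}^2.\tag{15}$$

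Write $K(z)=e^{-|z|}$. Its gradient is bounded and is continuous away from $0$. Since $w$ has no atoms, $h$ is $C^1$. Symmetrizing in $x$ and $y$,
$$\lim_{\varepsilon\to0}\frac1\varepsilon\int h\,d\sigma=\iint x\cdot\nabla K(x-y)\,dw(x)\,dw(y)=-\frac{\kappa(M)}2.$$

The denominator of (15) is the integral against $w\otimes w$ of
$$K(z+\varepsilon x-\varepsilon y)-K(z+\varepsilon x)-K(z-\varepsilon y)+K(z),\qquad z=x-y.$$
Since $|\nabla K|\le1$ and $|\nabla^2K(z)|\le C/|z|$, this second difference is at most $C\varepsilon^2/(|z|+\varepsilon)$ in absolute value. The density of $w$ is bounded. Hence $\|\sigma\|_{\mathcal W}^2$ is $O(\varepsilon^2\log(1/\varepsilon))$ if $m=1$, and $O(\varepsilon^2)$ if $m\ge2$. Substituting in (15) proves the claim. ∎

On a round circle or sphere, symmetry makes the weighting a positive multiple of the uniform measure, so $\kappa>0$ at every radius. By (2), the circle shows that all three rates in Theorem 8 are optimal; take $\varphi=1$ in item 3. The $2$-sphere recovers the known discontinuity in every $\mathbb R^d$ with $d\ge3$.

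The discontinuity at a surface comes only from perturbations that leave the surface.

**Corollary 12.** *Let $M\subset\mathbb R^d$ be a closed submanifold of dimension two. Then magnitude and weighting are continuous on the space of compact subsets of $M$.*

*Proof.* Let $A\subset M$ be compact. By (2) and monotonicity, $\mathsf{wg}(M\cap A^\delta)$ converges in $\mathcal W_M=H^{-3/2}(M)$ as $\delta\to0$. The limit $w$ is supported in $A$, and $Zw=1$ on $A$. Split $w$ by a smooth partition of unity and apply Corollary 9 in each chart. This gives $w\in\mathcal W_A$, so $w=\mathsf{wg}(A)$.

Hence $\mathsf{Mag}(M\cap A^\delta)\to\mathsf{Mag}(A)$, which is upper semicontinuity at $A$. Lower semicontinuity always holds. Continuity of weighting follows as in [So], by applying (2) to $A\subset A\cup B$ and $B\subset A\cup B$. ∎

## 5. Invariants of noisy time series

### 5.1. Time-delay embedding and weighting integrals

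We use the construction of [So]. Fix a lag $\tau>0$ and a dimension $d$. For a bounded continuous signal $\mathbf s:\mathbb R\to\mathbb R$, let $E(\mathbf s)$ be the closure of the set of vectors
$$E_t=\big(\mathbf s(t),\mathbf s(t+\tau),\dots,\mathbf s(t+(d-1)\tau)\big).$$
A segment $\hat{\mathbf s}=(s_1,\dots,s_L)$ with sampling frequency $f$ and error bound $\delta$ has the form
$$s_k=\mathbf s(t^o+k/f)+e_k,\qquad|e_k|\le\delta,$$
where $f\tau$ is an integer. Its embedding $E(\hat{\mathbf s})$ is the set of all available vectors $(s_k,s_{k+f\tau},\dots,s_{k+(d-1)f\tau})$. The **weighting integral** of a smooth function $\varphi$ is $\langle\mathsf{wg}(E(\hat{\mathbf s})),\varphi\rangle$.

**Proposition 13** (Stability under noise). *Let $d=2$, and let $\mathbf s$ be continuous and $T$-periodic with modulus of continuity $\omega$. Suppose that $L/f-\tau\ge T$ and $\sqrt2\,(\delta+\omega(1/f))\le\varepsilon$, where $0<\varepsilon\le1/4$. Then*
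$$\big|\langle\mathsf{wg}(E(\hat{\mathbf s}))-\mathsf{wg}(E(\mathbf s)),\varphi\rangle\big|\le\frac{C\,\|\varphi\|_{C^4}\,\mathsf{Mag}(E(\mathbf s))}{\log(1/\varepsilon)},$$
*where $C$ is absolute.*

The bound holds for every phase, every admissible length and every choice of errors. The signal may be nowhere differentiable, and $E(\mathbf s)$ may be a fractal.

The lower bounds of Section 4 are realized by ordinary random noise. It is enough to consider $\varphi=1$, whose weighting integral is the magnitude.

**Proposition 14** (Bias under noise). *Suppose that $M=E(\mathbf s)\subset\mathbb R^d$ is a closed submanifold of dimension $m$ with $\kappa(M)\ne0$. Let the errors be independent and uniform on $[-\delta,\delta]$. There is $c>0$ such that the following holds for each small $\delta>0$. If the segment covers a sufficiently large fixed time interval, then with probability tending to $1$ as $f\to\infty$,*
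$$\mathsf{Mag}(E(\hat{\mathbf s}))-\mathsf{Mag}(M)\ge\begin{cases}c/\log(1/\delta),&m=1,\\c,&m\ge2.\end{cases}$$

Both proofs are in Appendix A.

### 5.2. Examples

**Example 15.** For $\mathbf s(t)=\cos t$, $\tau=\pi/2$ and $d=2$, the set $E(\mathbf s)$ is the unit circle. By Propositions 13 and 14, the bias of a densely sampled noisy signal has exact order $1/\log(1/\delta)$.

**Example 16.** Let $\mathbf s(t)=a(\cos t+\cos\sqrt2t)$, $\tau=1$ and $d=4$. Then $E(\mathbf s)$ is the image of the torus $\{|z_1|=|z_2|=a\}\subset\mathbb C^2$ under
$$(z_1,z_2)\mapsto\big(\operatorname{Re}(z_1e^{ij}+z_2e^{i\sqrt2j})\big)_{j=0}^3.$$
This real-linear map is invertible by the Vandermonde determinant, since the four numbers $e^{\pm i},e^{\pm i\sqrt2}$ are distinct. So $E(\mathbf s)$ is an embedded torus. For all amplitudes $a>0$ outside a discrete set, its weighting integral for $\varphi=1$ has a bias that does not vanish as $\delta\to0$.

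### 5.3. Limitations

The constant in Theorem 8 has not been optimized, and logarithmic convergence is slow. For densely sampled noisy data, the maximum diversity weighting of [So] has the better guarantee, of order $\delta^{1/2}$. We do not classify the points of continuity in dimensions $d\ge3$. We also do not know whether the exceptional scales in Lemma 10 actually occur.

## 6. Conclusion

This article has shown that magnitude and weighting are continuous on all compact subsets of the plane, and has determined the optimal modulus up to a constant. The plane is the last Euclidean space with this property. In higher dimensions, thickening a closed submanifold of dimension at least two produces a jump at almost every scale. For time series, these results justify planar weighting integrals under arbitrary small errors, and show that no such general guarantee is available for quasi-periodic signals in higher embedding dimensions.

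## Appendix A. Proofs of the propositions on time series

*Proof of Proposition 13.* The embedded vectors correspond to $L-f\tau\ge fT$ consecutive sample times with spacing $1/f$. Modulo $T$, every real number is within $1/f$ of one of these times. The errors move each embedded vector by at most $\sqrt2\,\delta$. Hence
$$d_H(E(\hat{\mathbf s}),E(\mathbf s))\le\sqrt2\,(\delta+\omega(1/f))\le\varepsilon,$$
and item 3 of Theorem 8 applies. ∎

*Proof of Proposition 14.* Apply Proposition 11 with $\delta/2$. After decreasing $c$ by a fixed factor, we can choose a finite $F\subset M^{\delta/2}$ such that $\mathsf{Mag}(F)-\mathsf{Mag}(M)$ strictly exceeds the claimed bound. The matrix $(e^{-|x-y|})_{x,y\in F}$ is invertible. So there is $0<\rho<\delta/4$ such that the inequality persists when each point of $F$ is moved by at most $\rho$. By monotonicity, it suffices to show that $E(\hat{\mathbf s})$ meets every ball $B(x,\rho)$, $x\in F$, with probability tending to $1$.

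For each $x\in F$, choose an open time interval $J_x$ of length less than $\tau$ on which $|E_t-x|<3\delta/4$. Let the segment cover all these intervals and their delays. Distinct sample times in $J_x$ involve disjoint sets of errors, so their embedded vectors are independent. Each is uniform on a cube $E_t+[-\delta,\delta]^d$ that contains $B(x,\rho)$. It therefore falls in that ball with a positive probability independent of $f$. The number of sample times in $J_x$ tends to infinity with $f$. Since $F$ is finite, the claim follows. ∎
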